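\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LF}{L^2_{\F}}
\newcommand{\SF}{\mathcal{S}^2_{\F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\T}{\intercal}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
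\newtheorem{remark}[theorem]{Remark}

\title{Linear-Quadratic McKean-Vlasov Games:\\ a Short Proof of the Miller-Pham Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Miller and Pham on open-loop Nash equilibria of $n$-player linear-quadratic McKean-Vlasov games in finite horizon, with the misprints in its formulas corrected. The hypotheses are theirs: the matrix coefficients are deterministic, the affine terms may be random, the costs satisfy the standard positivity conditions, and a nonsymmetric Riccati system is assumed to be solvable. One integration by parts factorizes the first variation of the game at an arbitrary control. The equilibrium is read from this identity, and so is its uniqueness. No best response, adjoint equation or forward-backward system has to be solved.
\end{abstract}

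\section{Introduction}\label{secintro}

\subsection{Background and motivation}

When several large populations compete, and the members of each one follow a common planner, the limiting model is a stochastic differential game whose dynamics and costs depend on the laws of the state and of the controls. Among these McKean-Vlasov games, the linear-quadratic ones are the main class for which equilibria can be computed; see \cite{Yong}, \cite{BP} for one player and \cite{SWW} for zero-sum games. For $n$ players and a finite horizon, Miller and Pham \cite[Theorem 2.3]{MP} give an explicit open-loop Nash equilibrium, under standard positivity conditions and provided that a nonsymmetric Riccati system is solvable. They first compute the best responses by a weak martingale optimality principle. For each player this takes two symmetric Riccati equations, a mean-field backward stochastic differential equation (BSDE) and an ordinary differential equation. They then find a fixed point of the best responses through an ansatz.

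The shortest route to such results that we know in the literature is the maximum principle. One attaches an adjoint BSDE to each player, characterizes the equilibria by a coupled forward-backward system, and solves this system by a decoupling ansatz. This is done for two players by Sun and Yong \cite[Sections 4 and 7]{SY} without mean-field terms, and by Li, Shi and Yong \cite{LSY} with mean-field terms in infinite horizon. See also \cite{CDH}, where the forward-backward system is solved under monotonicity conditions.

In this paper we derive the theorem of Miller and Pham, under its own hypotheses, from a single identity. For \emph{every} control $\alpha$ and every perturbation $v$, the first variations of the players' costs add up to
\[
2\int_0^T e^{-\rho t}\,\E\big[(v+\Theta^\T\xi)^\T(\cN\alpha+\cU X+h)\big]\,dt .
\]
Here $X$ is the state, $\xi$ collects the variations of the state caused by $v$, and $\Theta,\cN,\cU,h$ depend neither on $\alpha$ nor on $v$. The first factor can be made equal to any admissible process. So $\alpha$ is an equilibrium exactly when the second factor vanishes, and this is the feedback formula. There is no intermediate problem to set up and then solve, be it a best response or a forward-backward system. The computation is made once for all the players, and once for the mean and the fluctuation together. It also gives uniqueness, which is not asserted in \cite[Theorem 2.3]{MP}.

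The ingredients have a history. The first-order condition in the space of controls is classical, see Lukes and Russell \cite{LR}. Our Riccati equation is the finite-horizon mean-field form of those in \cite{SY}, \cite{LSY}. Our integration by parts is the one behind the maximum principle; the saving comes from applying it to an explicit process along an arbitrary control, as one does when completing a square. For deterministic games, Kremer and \c{S}tefan \cite{KS} relate nonsymmetric algebraic Riccati equations to the invertibility of a Toeplitz operator. The splitting into mean and fluctuation is that of \cite{Yong}. Mean-field coefficients are treated as operators in \cite{WYY}, and Wei and Yong \cite{WY} write the two Riccati equations of a single player as one operator equation.

Section \ref{secintro} continues with the model and the assumptions. Section \ref{secproof} contains the whole proof, and ends with the main result, Theorem \ref{thmain}. Section \ref{secext} adds further Brownian motions and a common noise, still with deterministic matrices. Section \ref{secex} shows on an example that the Riccati assumption cannot be dropped.

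\subsection{Problem formulation}

Fix $T>0$ and $\rho\ge0$. Let $\F$ be the augmented filtration generated by a real Brownian motion $W$ and by a $\sigma$-field independent of $W$, possibly trivial. We write $\LF$ for the progressively measurable processes with $\E\int_0^T|\zeta_t|^2dt<\infty$, and $\SF$ for the continuous adapted processes with $\E\sup_t|\zeta_t|^2<\infty$. The time index is usually omitted. For square integrable random vectors, set $\bar\zeta=\E[\zeta]$ and $\ip{\zeta}{\zeta'}=\E[\zeta^\T\zeta']$.

A \emph{pair} $M=(M^\circ,\hat M)$ of deterministic matrices of the same size acts on random vectors by
\[
M\zeta=M^\circ(\zeta-\bar\zeta)+\hat M\bar\zeta .
\]
As $\zeta\mapsto\bar\zeta$ is an orthogonal projection, the sums, products, inverses and adjoints $M^\T$ of pairs are computed componentwise. Symmetry, boundedness and inequalities are meant for both components. A matrix is identified with the pair that has this matrix in both places. This applies in particular to $M^\circ$.

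Player $i\in\{1,\dots,n\}$ chooses an $\R^{d_i}$-valued control $\alpha_i\in\LF$, and $\cA$ is the space of all profiles $\alpha=(\alpha_1,\dots,\alpha_n)$. The state $X=X^\alpha$ starts from a given $X_0\in L^2(\mathcal F_0;\R^d)$ and follows
\begin{equation}\label{state}
dX=(\beta+b_xX+B\alpha)\,dt+(\gamma+\sigma_xX+\Sigma\alpha)\,dW,
\end{equation}
where $B=(b_1,\dots,b_n)$ and $\Sigma=(\sigma_1,\dots,\sigma_n)$. The cost of player $i$ is
\begin{equation}\label{cost}
\begin{split}
J^i(\alpha)={}&\int_0^Te^{-\rho t}\Big[\ip{X}{Q^iX}+2\ip{\alpha}{I^iX}+\ip{\alpha}{N^i\alpha}+2\ip{L^i_x}{X}+2\ip{L^i}{\alpha}\Big]dt\\
&+e^{-\rho T}\ip{X_T}{P^iX_T+2r^i}.
\end{split}
\end{equation}
The terms $\beta,\gamma,L^i_x,L^i,r^i$ are random vectors, and all the other coefficients are pairs. We denote by $I^i_k$, $L^i_k$, $N^i_{kl}$ the blocks of $I^i$, $L^i$, $N^i$ attached to the players $k,l$. A profile $\alpha$ is a \emph{Nash equilibrium} if no player $i$ can lower $J^i$ by changing the process $\alpha_i$ alone.

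This is the game of \cite{MP}. A coefficient $C$ of that paper and its mean-field companion $\tilde C$ form our pair $(C,C+\tilde C)$. Its control weights $N^i_k$ and $G^i_{k,l}$ give $N^i_{kk}=N^i_k$ and $N^i_{kl}=\frac12(G^i_{k,l}+G^{i\T}_{l,k})$ for $k\ne l$.\footnote{The cost \eqref{cost} is the one used in the computations of \cite{MP}. The cost displayed in its Section 1.2 lacks the factor $2$ before $I^i$, the factor $e^{-\rho T}$, and the bars in the last $G$-term. Read literally, that cost is also of the form \eqref{cost}: replace $I^i$ by $I^i/2$, $(P^i,r^i)$ by $e^{\rho T}(P^i,r^i)$, and $G^\circ$ by $G^\circ+\hat G$. These changes preserve (H2) below.}

\subsection{Notations and assumptions}

We make the assumptions of \cite{MP}, less some sign conditions that we do not need.

\medskip
\noindent\textbf{(H1)} $\beta,\gamma\in\LF$, and $b_x,\sigma_x,B,\Sigma$ are bounded measurable functions of time.

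\medskip
\noindent\textbf{(H2)} There is $\delta>0$ such that, for each $i$:
\begin{enumerate}[label=\alph*),leftmargin=1.5cm,itemsep=0pt,topsep=2pt]
\item $L^i_x,L^i\in\LF$ and $r^i\in L^2(\mathcal F_T)$; $Q^i,I^i,N^i$ are bounded measurable functions of time; $Q^i,N^i,P^i$ are symmetric;
\item $N^i_{ii}\ge\delta\,\Id$, \quad $P^i\ge0$, \quad $Q^i-I_i^{i\T}(N^i_{ii})^{-1}I^i_i\ge0$.
\end{enumerate}

\medskip
To handle the players together, write $(\cdot)_i$ for a column of $n$ blocks and set
\begin{gather*}
\bb_x=\diag(b_x,\dots,b_x),\quad \bs_x=\diag(\sigma_x,\dots,\sigma_x),\quad \bb=\diag(b_1,\dots,b_n),\quad \bs=\diag(\sigma_1,\dots,\sigma_n),\\
\mathbf Q=(Q^i)_i,\quad \mathbf C=(I^{i\T})_i,\quad \mathbf L_x=(L^i_x)_i,\quad \bP=(P^i)_i,\quad \br=(r^i)_i,\\
\mathbf I=(I^i_i)_i,\quad \mathbf N=(N^i_{ik})_{i,k},\quad \mathbf L=(L^i_i)_i .
\end{gather*}

We use two textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.5cm,itemsep=0pt,topsep=2pt]
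\item A linear SDE with bounded pairs as coefficients, affine terms in $\LF$ and initial value in $L^2(\mathcal F_0)$ has a unique solution in $\SF$. This is the usual Picard iteration, since pairs are bounded operators on $L^2(\Omega)$. In particular $X^\alpha$ and $J^i(\alpha)$ are well defined.
\item A linear BSDE without mean-field terms, with bounded matrix coefficients, affine term in $\LF$ and terminal value in $L^2(\mathcal F_T)$, has a unique solution in $\SF\times\LF$ \cite{PP}.
\end{enumerate}

\section{A factorization to compute the Nash equilibrium}\label{secproof}

Assumptions (H1) and (H2) are in force throughout this section.

\subsection{A verification lemma}

For $v\in\cA$, let $\xi=(\xi^i)_i$ be the $\R^{nd}$-valued solution of
\begin{equation}\label{xi}
d\xi=(\bb_x\xi+\bb v)\,dt+(\bs_x\xi+\bs v)\,dW,\qquad \xi_0=0 .
\end{equation}
Thus $\xi^i$ is the change in the state when player $i$ alone adds $v_i$ to her control. For $\alpha\in\cA$ with state $X$, put
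\begin{equation}\label{D}
D(\alpha,v)=\int_0^Te^{-\rho t}\Big[\ip{\xi}{\mathbf QX+\mathbf C\alpha+\mathbf L_x}+\ip{v}{\mathbf IX+\mathbf N\alpha+\mathbf L}\Big]dt+e^{-\rho T}\ip{\xi_T}{\bP X_T+\br}.
\end{equation}

\begin{lemma}\label{lemverif}
A profile $\alpha\in\cA$ is a Nash equilibrium if and only if $D(\alpha,v)=0$ for all $v\in\cA$.
\end{lemma}

\begin{proof}
As $D$ is linear in $v$, it is enough to consider $v$ with a single nonzero component $v_i$. Then $\xi^k=0$ for $k\neq i$, and $X^{\alpha+\varepsilon v}=X+\varepsilon\xi^i$. Expanding \eqref{cost} gives
\[
J^i(\alpha+\varepsilon v)-J^i(\alpha)=2\varepsilon D(\alpha,v)+\varepsilon^2a,
\]
where
\[
a=\int_0^Te^{-\rho t}\Big[\ip{\xi^i}{Q^i\xi^i}+2\ip{v_i}{I^i_i\xi^i}+\ip{v_i}{N^i_{ii}v_i}\Big]dt+e^{-\rho T}\ip{\xi^i_T}{P^i\xi^i_T}.
\]
By (H2)\,b), $a\ge0$. So the difference is nonnegative for all $\varepsilon\in\R$ if and only if $D(\alpha,v)=0$.
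\end{proof}

\subsection{The method and the solution}

We remove the terminal term of $D$ (Step 1), factorize the integrand (Step 2), and read off the equilibrium (Step 3). A change of unknown then gives the formulas of \cite{MP} (Step 4).

\subsubsection{Step 1: integrate by parts}

Let $\Pi$ be a Lipschitz function of time with values in the pairs of size $nd\times d$, with $\Pi_T=\bP$. Let $\eta\in\SF$ satisfy $d\eta=\psi\,dt+\phi\,dW$ and $\eta_T=\br$, with $\psi,\phi\in\LF$. Take any $\alpha,v\in\cA$, abbreviate \eqref{state} to $dX=\mu\,dt+\nu\,dW$, and set $p=\Pi X+\eta$. Since $\Pi X=\Pi^\circ X+(\hat\Pi-\Pi^\circ)\bar X$ and $d\bar X=\bar\mu\,dt$, we have
\begin{equation}\label{dp}
dp=(\dot\Pi X+\Pi\mu+\psi)\,dt+q\,dW,\qquad q=\Pi^\circ\nu+\phi .
\end{equation}
The last term of \eqref{D} is $e^{-\rho T}\ip{\xi_T}{p_T}$. By It\^o's product rule it equals
\[
\int_0^Te^{-\rho t}\Big[\ip{\xi}{\dot\Pi X+\Pi\mu+\psi+(\bb_x^\T-\rho)p+\bs_x^\T q}+\ip{v}{\bb^\T p+\bs^\T q}\Big]dt .
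\]
The stochastic integrals have zero mean because $\xi,p\in\SF$ and their diffusion coefficients are in $\LF$. Substituting for $\mu,\nu,p,q$, we obtain
\begin{equation}\label{ibp}
D(\alpha,v)=\int_0^Te^{-\rho t}\Big[\ip{\xi}{\cV\alpha+(\dot\Pi+\Phi)X+\psi+g}+\ip{v}{\cN\alpha+\cU X+h}\Big]dt,
\end{equation}
where
\begin{equation}\label{coef}
\begin{aligned}
\cV&=\mathbf C+\Pi B+\bs_x^\T\Pi^\circ\Sigma, &\qquad \cN&=\mathbf N+\bs^\T\Pi^\circ\Sigma,\\
\Phi&=\mathbf Q+\Pi b_x+(\bb_x^\T-\rho)\Pi+\bs_x^\T\Pi^\circ\sigma_x, & \cU&=\mathbf I+\bb^\T\Pi+\bs^\T\Pi^\circ\sigma_x,\\
g&=\mathbf L_x+\Pi\beta+(\bb_x^\T-\rho)\eta+\bs_x^\T(\phi+\Pi^\circ\gamma), & h&=\mathbf L+\bb^\T\eta+\bs^\T(\phi+\Pi^\circ\gamma).
\end{aligned}
\end{equation}

\subsubsection{Step 2: factorize}

In \eqref{ibp}, we want the factor of $\xi$ to be $\Theta$ times the factor of $v$. Comparing the three terms, we take $\Theta=\cV\cN^{-1}$ and require
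\begin{align}
\dot\Pi+\Phi&=\cV\cN^{-1}\cU, & \Pi_T&=\bP,\label{ric}\\
d\eta&=(\cV\cN^{-1}h-g)\,dt+\phi\,dW, & \eta_T&=\br.\label{bsde}
\end{align}
The first equation involves $\Pi$ alone. Its solvability is our assumption, and Step 4 shows that it follows from the assumption of \cite{MP}.

\medskip
\noindent\textbf{(R)} The Riccati equation \eqref{ric} has a Lipschitz solution on $[0,T]$ along which $\cN^{-1}$ is bounded.

\medskip
Under (R), equation \eqref{bsde} has a solution in $\SF\times\LF$. Indeed its drift is $M_1\eta+M_2\phi+f$, with bounded pairs $M_1,M_2$ and $f\in\LF$. Solve in turn a BSDE as in (F2) and a linear ordinary differential equation:
\begin{equation}\label{split}
dy=(M_1^\circ y+M_2^\circ\phi+f)\,dt+\phi\,dW,\quad y_T=\br;\qquad\quad
\dot m=\hat M_1m+\hat M_2\bar\phi+\bar f,\quad m_T=\bar\br .
\end{equation}
Then $\eta=y-\bar y+m$ has fluctuation $y-\bar y$ and mean $m$, so $(\eta,\phi)$ solves \eqref{bsde}.

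For any solution of \eqref{ric}--\eqref{bsde}, formula \eqref{ibp} becomes
\begin{equation}\label{factor}
D(\alpha,v)=\int_0^Te^{-\rho t}\,\ip{v+\Theta^\T\xi}{\cN\alpha+\cU X^\alpha+h}\,dt\qquad\text{for all }\alpha,v\in\cA .
\end{equation}

\subsubsection{Step 3: read off the equilibrium}

\begin{prop}\label{propnash}
Assume \textup{(H1)}, \textup{(H2)} and \textup{(R)}, and let $(\eta,\phi)\in\SF\times\LF$ solve \eqref{bsde}. Then the game has exactly one Nash equilibrium, namely the unique $\alpha\in\cA$ such that
\begin{equation}\label{feedback}
\cN\alpha+\cU X^\alpha+h=0 .
\end{equation}
\end{prop}

\begin{proof}
Inserting $\alpha=-\cN^{-1}(\cU X+h)$ in \eqref{state} gives an SDE as in (F1). Hence exactly one $\alpha\in\cA$ satisfies \eqref{feedback}. It is an equilibrium by \eqref{factor} and Lemma \ref{lemverif}.

Conversely, let $\alpha$ be an equilibrium and put $w=\cN\alpha+\cU X^\alpha+h\in\cA$. Inserting $v=w-\Theta^\T\xi$ in \eqref{xi} gives an SDE as in (F1), and so defines $v\in\cA$ with $v+\Theta^\T\xi=w$. Then $0=D(\alpha,v)=\int_0^Te^{-\rho t}\,\E|w|^2dt$, so $w=0$.
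\end{proof}

\subsubsection{Step 4: recover the formulas of Miller and Pham}

The game is now solved. It remains to write the solution in the variables of \cite{MP}, where $\Pi$ is split as $\bK+\pi$. Here $\bK=(K^i)_i$, and the symmetric pair $K^i$, denoted there by $(K^i,\Lambda^i)$, solves the Riccati equation of player $i$ alone:
\begin{gather}
\dot K^i+Q^i+K^ib_x+(b_x^\T-\rho)K^i+\sigma_x^\T K^{i\circ}\sigma_x=U_i^{i\T}(S^i)^{-1}U^i_i,\qquad K^i_T=P^i,\label{K}\\
S^i=N^i_{ii}+\sigma_i^\T K^{i\circ}\sigma_i,\qquad U^i_k=I^i_k+b_k^\T K^i+\sigma_k^\T K^{i\circ}\sigma_x .\notag
\end{gather}
It is classical that, under (H1)--(H2), equation \eqref{K} has a unique nonnegative Lipschitz solution on $[0,T]$, so that $S^i\ge\delta\,\Id$; see \cite[Chapter 6, Theorem 7.2]{YZ} and \cite{BP}. This fact is also quoted in \cite{MP}. We need it only to define the coefficients in the statement.

Let the subscript $0$ denote the value of a quantity in \eqref{coef} at $(\Pi,\eta,\phi)=(\bK,0,0)$. Thus $\cU_0=(U^i_i)_i$ and $\cV_0=(U^{i\T}_k)_{i,k}$. The diagonal blocks of $\cN_0$ are the $S^i$, and its off-diagonal part is the matrix $\boldsymbol J$ of \cite{MP}, whose $\boldsymbol{\mathcal J}$ is therefore $-\cN_0^{-1}$. With $\Gamma=\diag\big(U_i^{i\T}(S^i)^{-1}\big)$, equation \eqref{K} reads
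\begin{equation}\label{K2}
\dot\bK=\Gamma\cU_0-\Phi_0,
\end{equation}
and the coefficients \cite[(11)]{MP}, corrected as in Remark \ref{remtypos}, are
\begin{equation}\label{MPcoef}
\begin{gathered}
(S_x,\;S_y,\;S_z,\;H)=-\cN_0^{-1}\,(\cU_0,\;\bb^\T,\;\bs^\T,\;h_0),\\
P_y=\Gamma\bb^\T-\bb_x^\T+\rho,\qquad P_z=\Gamma\bs^\T-\bs_x^\T,\qquad P_\alpha=\Gamma\cN_0-\cV_0,\qquad F=\Gamma h_0-g_0 .
\end{gathered}
\end{equation}
The fixed point system of \cite[Section 2.2.5]{MP} has as unknowns a pair $\pi$, denoted there by $(\pi,\hat\pi)$, and a process $\eta$ with $d\eta=\psi\,dt+\phi\,dW$. It is
\begin{equation}\label{MPsys}
\left\{
\begin{aligned}
\dot\pi&=P_y\pi+P_z\pi^\circ\sigma_x-\pi b_x+(P_\alpha+P_z\pi^\circ\Sigma-\pi B)A_x, & \pi_T&=0,\\
\psi&=F+P_y\eta+P_z(\phi+\pi^\circ\gamma)-\pi\beta+(P_\alpha+P_z\pi^\circ\Sigma-\pi B)R, & \eta_T&=\br,\\
A_x&=(\Id-S_z\pi^\circ\Sigma)^{-1}(S_x+S_y\pi+S_z\pi^\circ\sigma_x),\\
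R&=(\Id-S_z\pi^\circ\Sigma)^{-1}\big(H+S_y\eta+S_z(\phi+\pi^\circ\gamma)\big).
\end{aligned}
\right.
\end{equation}
We call it \emph{well defined} if $\cN_0$ has a bounded inverse and the equation for $\pi$ has a Lipschitz solution on $[0,T]$ along which $\Id-S_z\pi^\circ\Sigma$ has a bounded inverse. This is how the hypothesis is used in Step 6 of \cite{MP}; see also Remark \ref{rembounds}.

\begin{theorem}[Miller and Pham, with uniqueness]\label{thmain}
Assume \textup{(H1)} and \textup{(H2)}, and that the system \eqref{MPsys} is well defined. Then its backward equation has a solution $(\eta,\phi)\in\SF\times\LF$. For any such solution, the relations
\begin{equation}\label{MPfeedback}
\alpha^\star=S_xX^\star+S_yY+S_zZ+H,\qquad Y=\pi X^\star+\eta,\qquad Z=\phi+\pi^\circ(\gamma+\sigma_xX^\star+\Sigma\alpha^\star),
\end{equation}
where $X^\star=X^{\alpha^\star}$, define a unique $\alpha^\star\in\cA$, and $(Y,Z)\in\SF\times\LF$. The profile $\alpha^\star$ is a Nash equilibrium, and there is no other.
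\end{theorem}

The fluctuation and the mean of the first relation in \eqref{MPfeedback} are the two lines displayed in \cite[Theorem 2.3]{MP}.

\begin{proof}
Set $\Pi=\bK+\pi$, so that $\Pi_T=\bP$. The quantities \eqref{coef} are affine in $(\Pi,\eta,\phi)$. Hence \eqref{K2} and \eqref{MPcoef} give, for every $(\eta,\phi)$,
\begin{align*}
\Id-S_z\pi^\circ\Sigma&=\cN_0^{-1}\cN, & P_\alpha+P_z\pi^\circ\Sigma-\pi B&=\Gamma\cN-\cV,\\
S_x+S_y\pi+S_z\pi^\circ\sigma_x&=-\cN_0^{-1}\cU, & P_y\pi+P_z\pi^\circ\sigma_x-\pi b_x&=\Gamma\cU-\Phi-\dot\bK,\\
H+S_y\eta+S_z(\phi+\pi^\circ\gamma)&=-\cN_0^{-1}h, & F+P_y\eta+P_z(\phi+\pi^\circ\gamma)-\pi\beta&=\Gamma h-g .
\end{align*}
By the left column, $\cN^{-1}$ is bounded, $A_x=-\cN^{-1}\cU$ and $R=-\cN^{-1}h$, and \eqref{MPfeedback} becomes \eqref{feedback} once $Y$ and $Z$ are substituted. Now insert the right column in \eqref{MPsys}. The terms in $\Gamma$ cancel, leaving
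\[
\dot\pi=\cV\cN^{-1}\cU-\Phi-\dot\bK,\qquad \psi=\cV\cN^{-1}h-g .
\]
These are \eqref{ric} and \eqref{bsde}. So (R) holds, $(\eta,\phi)$ exists by Step 2, and Proposition \ref{propnash} applies. Finally $(Y,Z)\in\SF\times\LF$ because $X^\star\in\SF$ and $\alpha^\star\in\LF$.
\end{proof}

\begin{remark}[Misprints]\label{remtypos}
Some formulas in Step 5 of the arXiv version of \cite{MP} do not agree with the equations from which they are derived. We have used the values that follow from (5)--(9) of that paper. Apart from missing transposes, indices and hats, and the block diagonal shape of $\bs^\T$ in $S_z$, there are three changes.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item In $P_\alpha$ and $\hat P_\alpha$, the term containing $J^i_{ij}+J^{i\T}_{ji}$ has coefficient $+\frac12$ instead of $-1$.
\item The expression printed for $\hat F$ is that of $F$, and $\hat F$ is its analogue for the mean.
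\item In the equations for $\pi$ and $\hat\pi$, the products $P_z\Sigma$ and $\hat P_z\hat\Sigma$ stand for $P_z\pi\Sigma$ and $\hat P_z\pi\hat\Sigma$, as in the display that precedes them.
\end{enumerate}
Some correction is unavoidable. For one player with $dX=\alpha\,dt$ and cost $\E\int_0^T(\alpha_t^2+2W_tX_t)\,dt$, the printed $F$ and $\hat F$ give $\alpha^\star=0$, whereas the minimizer is $-(T-t)W_t$.
\end{remark}

\begin{remark}\label{rembounds}
The bounds on the inverses serve only to construct $(\eta,\phi)$ and $\alpha^\star$, and to prove uniqueness. Suppose merely that the inverses exist, and that an absolutely continuous $\pi$, some $(\eta,\phi)\in\SF\times\LF$ and some $\alpha^\star\in\cA$ satisfy \eqref{MPsys}--\eqref{MPfeedback}. By the same algebra, the factors of $\xi$ and of $v$ in \eqref{ibp} vanish at $\alpha^\star$. The factor of $\xi$ differs from the drift of $p$ by a process in $\LF$, so this drift is in $\LF$ and Step 1 remains valid. Hence $\alpha^\star$ is still a Nash equilibrium.
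\end{remark}

\section{Some extensions}\label{secext}

We keep the horizon finite and the pairs deterministic. The infinite horizon and the random matrices that are discussed in \cite[Section 3]{MP} are not treated here.

\subsection{Several Brownian motions}

Let $W^1,\dots,W^\kappa$ be independent Brownian motions, each with its own $\gamma^\ell,\sigma_x^\ell,\Sigma^\ell$ as in (H1), and let $\eta$ have martingale part $\sum_\ell\phi^\ell dW^\ell$. In \eqref{dp}, the coefficient of $dW^\ell$ is $\Pi^\circ\nu^\ell+\phi^\ell$. So the last term of each formula in \eqref{coef} becomes a sum over $\ell$, and so do the terms in $\phi$ in \eqref{split}. With this reading of \eqref{coef} and of (R), Proposition \ref{propnash} holds with the same proof.

\subsection{Common noise}

Add an independent Brownian motion $W^0$, with coefficients as in (H1), and let $\bar\zeta$ now denote the conditional expectation of $\zeta$ given the path of $W^0$. This is again an orthogonal projection that preserves adaptedness, so the calculus of pairs, (F1) and Lemma \ref{lemverif} are unchanged. Since $d\bar X=\bar\mu\,dt+\bar\nu^0dW^0$, the coefficient of $dW^0$ in \eqref{dp} is $\Pi\nu^0+\phi^0$. The sums in \eqref{coef} thus gain a term $\ell=0$, in which $\Pi$ replaces $\Pi^\circ$.

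The drift in \eqref{bsde} is now $M_1\eta+\sum_{\ell\ge0}M_{2,\ell}\phi^\ell+f$. To solve this equation, let $(y,z^0,\dots,z^\kappa)$ solve the same BSDE with $M_1^\circ,M_{2,\ell}^\circ$ in place of $M_1,M_{2,\ell}$. Then solve, in the filtration of $W^0$,
\[
dm=\Big(\hat M_1m+\hat M_{2,0}\,u+\sum_{\ell\ge1}\hat M_{2,\ell}\,\bar z^\ell+\bar f\Big)dt+u\,dW^0,\qquad m_T=\bar\br .
\]
Both equations are as in (F2). A solution of \eqref{bsde} is given by $\eta=y-\bar y+m$, $\phi^0=z^0-\bar z^0+u$ and $\phi^\ell=z^\ell$ for $\ell\ge1$. Under (H1), (H2) and the corresponding assumption (R), the identity \eqref{factor} and Proposition \ref{propnash} follow as before.

\section{Example}\label{secex}

Take $n=d=2$ and $\rho=0$, and let each player drive one coordinate of the state. For constants $\gamma\in\R^2$, $\lambda\ge0$ and $c>1$, consider
\[
dX=\alpha\,dt+\gamma\,dW,\qquad
J^i(\alpha)=\E\int_0^T\alpha_{i,t}^2\,dt+\lambda\,\mathrm{Var}(X_{i,T})+(\bar X_{i,T}+c\,\bar X_{j,T})^2,\quad j\ne i .
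\]
Assumptions (H1) and (H2) hold for every $T$. We have $\cN=\Id$, $\cU=\bb^\T\Pi$, $\cV=\Pi$ and $\Phi=0$, and
\[
\bb^\T\bP=(\lambda\,\Id,\,M),\qquad M=\begin{pmatrix}1&c\\ c&1\end{pmatrix}.
\]
The eigenvalues of $M$ are $1\pm c$. Equation \eqref{ric} reads $\dot\Pi=\Pi\bb^\T\Pi$.

If $(c-1)T<1$, it is solved by $\Pi_t=\bP\big(\Id+(T-t)\bb^\T\bP\big)^{-1}$, and $(\eta,\phi)=0$ solves \eqref{bsde}. By Proposition \ref{propnash}, the unique equilibrium is
\[
\alpha^\star_t=-\frac{\lambda}{1+\lambda(T-t)}\,(X^\star_t-\bar X^\star_t)-M\big(\Id+(T-t)M\big)^{-1}\bar X^\star_t .
\]

Now let $(c-1)T=1$, and let $\alpha$ be an equilibrium. Lemma \ref{lemverif} with deterministic $v$ gives $\bar\alpha_t=-M\bar X_T$ for almost every $t$, hence $(\Id+TM)\bar X_T=\bar X_0$. But $(1,-1)(\Id+TM)=0$. So there is no equilibrium when $\bar X_{1,0}\ne\bar X_{2,0}$, and (H1)--(H2) alone do not ensure existence. This obstruction is well known in deterministic games \cite{Ei}.

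\end{document}
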